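# An elementary complexity analysis of finite-barrier interior-point methods for the Cartesian $P_*(\kappa)$-SCLCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Li, Yue and Cai analyzed a finite-barrier interior-point method for the Cartesian $P_*(\kappa)$-linear complementarity problem over a symmetric cone of rank $r$. For a strictly feasible, approximately centered start with $\mu^0=1$ and a suitable kernel parameter, they obtained the iteration bounds $O((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$ for large updates and $O((1+2\kappa)\sqrt r\log\frac r\varepsilon)$ for small updates. We give a short proof of both bounds for the same algorithm and step size. The proof compares the new Nesterov-Todd scaled iterate with the midpoint of the scaled primal and dual iterates, which reduces the descent estimate to Taylor's formula in one variable. Exponential convexity, Peirce decompositions and derivatives of spectral functions are not needed. Under the same assumptions the proof also permits a longer step, for which the large-update bound is $O((\kappa+\log r)\sqrt r\log\frac r\varepsilon)$.

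**MSC:** 90C33; 90C51

**Keywords:** interior-point methods; Cartesian $P_*(\kappa)$-property; symmetric cone; finite kernel function; iteration bound

## 1 Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a product of simple Euclidean Jordan algebras, with total rank $r$, identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Given a linear map $\mathcal A:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for a pair with

$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad x\circ s=0. \tag{1}$$

It is a Cartesian $P_*(\kappa)$-SCLCP, where $\kappa\ge0$, if for every $x\in\mathcal V$ the blockwise products $\pi_j=\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle$ satisfy

$$\sum_{j=1}^N\pi_j\ge-4\kappa\sum_{j:\,\pi_j>0}\pi_j. \tag{2}$$

Over the nonnegative orthant this class is due to Kojima *et al.* [1]. Luo and Xiu [2] developed path-following interior-point methods (IPMs) for it over symmetric cones, and Lesaja *et al.* [3] treated IPMs based on eligible kernel functions. Recently Ma *et al.* [4] obtained, for a short-step method over the orthant, a square-root dependence on $1+\kappa$ at the cost of a higher power of the dimension.

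Bai *et al.* [5] proposed, for linear optimization, the finite kernel function

$$\psi(t)=\frac{t^2-1}{2}+\frac{E(t)-1}{\sigma},\qquad E(t):=\exp(\sigma(1-t)). \tag{3}$$

Wang *et al.* [6] carried the resulting method over to the Cartesian $P_*(\kappa)$-SCLCP. Their Theorems 6.3 and 6.4 give the bounds

$$O\Big((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon\Big)\qquad\text{and}\qquad O\Big((1+2\kappa)\sqrt r\log\frac r\varepsilon\Big)$$

for large and small updates. Here the start is strictly feasible and close to the central path, the initial barrier parameter is normalized to $\mu^0=1$, and $\sigma$ is suitably chosen, of order $\log r$ and $1$, respectively.

The proof in [6] follows the scheme of Peng *et al.* [7] and Bai *et al.* [8]. It draws on four substantial ingredients:

- the exponential convexity theorem for barrier functions on Jordan algebras [9];
- the second-derivative formula for spectral functions, written in Peirce coordinates [10, 11];
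- two extremal estimates from [8] involving the inverse function of $\psi$;
- a step-size analysis, taken from [5, 12], involving a second inverse function.

The purpose of this paper is to prove both theorems without any of them. A step replaces the scaled pair $(v,v)$ by $(v+\alpha d_x,v+\alpha d_s)$. Neither member need share a Jordan frame with $v$, but their midpoint $v-\frac\alpha2\psi'(v)$ does, so the barrier at the midpoint can be estimated one eigenvalue at a time. Theorem 3.2 shows that the true barrier value exceeds the value at the midpoint by at most a second-order term. Its proof consists of taking inner products with two Jordan frames.

Only the basic facts (F1)-(F3) of Section 2 are quoted. The resulting explicit bound has the constant $46$ in place of the constant $192$ in [6]. Moreover, $\sigma$ and $\kappa$ enter the descent estimate additively. With a longer step, the factor $(1+2\kappa)\log r$ in the large-update bound can therefore be replaced by $\kappa+\log r$.

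Several ideas come from earlier work. Using the sum and difference of the scaled directions is familiar from the $v$-space analysis of Jansen *et al.* [13]; see Sturm and Zhang [14] for the semidefinite $v$-space. For matrices, the scaled point is the spectral geometric mean of Fiedler and Pták [15]. Its comparison with the midpoint is related to the arithmetic-geometric mean inequality of Bhatia and Kittaneh [16], and the difference of their traces is half the squared Bures distance [17]. Computing this difference in the frame of the scaling point, as in the first part of the proof of Theorem 3.2, adapts the optimal measurement of Fuchs and Caves [18].

Section 2 collects the algebraic background, and Section 3 proves the midpoint inequality. Section 4 recalls the algorithm. Sections 5 and 6 contain its analysis and the iteration bounds, and Section 7 concludes.

Throughout, $\|x\|=\langle x,x\rangle^{1/2}$, the smallest eigenvalue of $x$ is $\lambda_{\min}(x)$, and $x\succ0$ means $x\in\operatorname{int}\mathcal K$. A pair $(x,s)$ is strictly feasible if $x,s\succ0$ and $s=\mathcal A(x)+q$. Logarithms are natural.

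## 2 Preliminaries

Facts (F1) and (F2) are in [19, Chapters II and III]; statements made there for simple algebras extend blockwise to $\mathcal V$. Fact (F3) is [20, Lemma 3.2].

**(F1)** Every $x\in\mathcal V$ can be written as $x=\sum_{i=1}^r\lambda_i(x)c_i$ for some Jordan frame $c_1,\dots,c_r$. The members of a frame are orthonormal, lie in $\mathcal K$ and sum to $e$. The sum of the eigenvalues is $\operatorname{tr}(x)=\langle x,e\rangle$, and their product is $\det(x)$. One has $x\succ0$ exactly when $\lambda_{\min}(x)>0$, and $\langle x,y\rangle\ge0$ for $x,y\in\mathcal K$. For a scalar function $f$ one sets $f(x)=\sum_if(\lambda_i(x))c_i$.

**(F2)** For $g\succ0$, the quadratic representation $P(g)x=2g\circ(g\circ x)-g^2\circ x$ is self-adjoint and positive definite. It acts blockwise and maps $\mathcal K$ onto $\mathcal K$. The members of a frame of $g$ are eigenvectors of $P(g)$. Also $P(g)^{-1}=P(g^{-1})$, $P(g)^{1/2}=P(g^{1/2})$, and

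$$\det(P(g)x)=\det(g)^2\det(x),\qquad (P(g)s)^{-1}=P(g)^{-1}s^{-1}\qquad(x\in\mathcal V,\ s\succ0).$$

**(F3)** For $x,s\succ0$ there is a unique $w\succ0$ with $x=P(w)s$, the Nesterov-Todd (NT) scaling point.

With this $w$, define the *scaled point* of the pair by

$$\nu(x,s):=P(w)^{-1/2}x=P(w)^{1/2}s\succ0.$$

The next two lemmas are well known. The first goes back to Schur and Peierls for matrices, and the second is the usual scale invariance (*cf.* [9, 21]).

**Lemma 2.1** *Let $x\succ0$, let $c_1,\dots,c_r$ be any Jordan frame, and let $f$ be convex on $(0,\infty)$. Then $\langle x,c_i\rangle\ge\lambda_{\min}(x)$ for all $i$, and*

$$\sum_if(\langle x,c_i\rangle)\le\sum_kf(\lambda_k(x)).$$

*Proof* Write $x=\sum_k\lambda_k(x)b_k$. Then $\langle x,c_i\rangle=\sum_k\langle c_i,b_k\rangle\lambda_k(x)$, and the matrix $(\langle c_i,b_k\rangle)$ is doubly stochastic by (F1). This gives the first claim. For the second, apply Jensen's inequality to each row and sum. □

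**Lemma 2.2** *If $x,s,g\succ0$, then $\nu(P(g)x,P(g)^{-1}s)$ and $\nu(x,s)$ have the same eigenvalues.*

*Proof* By (F2), replacing $(x,s)$ by $(P(g)x,P(g)^{-1}s)$ multiplies the polynomial $t\mapsto\det(x-ts^{-1})$ by $\det(g)^2$, so its zeros do not change. The particular choice $g=w^{-1/2}$ produces the pair $(u,u)$ with $u=\nu(x,s)$. Hence these zeros, counted with multiplicity, are the squares of the eigenvalues of the scaled point. □

## 3 Properties of the finite kernel and its barrier function

From now on $\sigma\ge3$. By (3),

$$\psi(t)+\frac12+\frac1\sigma=\frac{t^2}2+\frac{E(t)}\sigma,\qquad\psi'(t)=t-E(t),\qquad\psi''(t)=1+\sigma E(t). \tag{4}$$

Thus $\psi(1)=\psi'(1)=0$, and $\psi''$ is decreasing and greater than $1$. In particular $\psi\ge0$. For $v\succ0$ put

$$\Psi(v):=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad\delta(v):=\frac12\|\psi'(v)\|.$$

Part (b) below is a variant of [5, Lemma 2.5].

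**Lemma 3.1** *Let $v\succ0$.*

(a) *One has $\Psi(v)\le2\delta(v)^2$.*

(b) *If $\Psi(v)\le L$ and $\sigma\ge1+2\log(1+L)$, then $\lambda_{\min}(v)>\frac14$.*

*Proof* (a) Since $\psi''\ge1$,

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

Sum this over the eigenvalues of $v$.

(b) For $t\le\frac14$, identity (4) and the inequality $\exp(\xi)\ge\xi\exp(1)$ give

$$\psi(t)+1>\frac{\exp(\sigma/4)}{\sigma}\exp(\sigma/2)\ge\frac{\exp(3/2)}4(1+L)>1+L.$$

So no such $t$ is an eigenvalue of $v$. □

We come to the midpoint inequality.

**Theorem 3.2** *Let $m,h\in\mathcal V$ and $\|h\|<\ell\le\lambda_{\min}(m)$, and put $\eta:=\|h\|^2/\ell$. Then $m\pm h\succ0$, and $u:=\nu(m+h,m-h)$ satisfies*

$$\Psi(u)\le\Psi(m)+\eta E(\ell-\eta).$$

*Proof* For any member $c$ of a frame, Lemma 2.1 gives $\langle m\pm h,c\rangle\ge\ell-\|h\|>0$. Taking the frames of $m\pm h$ shows that $m\pm h\succ0$. By the definition of $u$,

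$$m+h=Gu,\qquad m-h=G^{-1}u,\qquad\text{where }G=P(g)\text{ for some }g\succ0.$$

First take a frame $b_1,\dots,b_r$ of $g$. Each $b_i$ is an eigenvector of the self-adjoint map $G$, so

$$\langle m,b_i\rangle^2-\langle h,b_i\rangle^2=\langle Gu,b_i\rangle\langle G^{-1}u,b_i\rangle=\langle u,b_i\rangle^2.$$

Since $\langle m,b_i\rangle\ge\ell$ and $\langle u,b_i\rangle>0$, Bessel's inequality yields

$$\operatorname{tr}(m-u)=\sum_i\frac{\langle h,b_i\rangle^2}{\langle m,b_i\rangle+\langle u,b_i\rangle}\le\eta. \tag{5}$$

Next take a spectral decomposition $u=\sum_iu_ic_i$, and put $t_i:=\langle m,c_i\rangle\ge\ell$. We have $m=Su$ with $S=\frac12(G+G^{-1})$. The map $S$ sends $\mathcal K$ into $\mathcal K$, and it is self-adjoint with all eigenvalues at least $1$. Therefore

$$t_i=\sum_ku_k\langle Sc_k,c_i\rangle\ge u_i\langle Sc_i,c_i\rangle\ge u_i. \tag{6}$$

By (5) and (6), the numbers $t_i-u_i$ are nonnegative and have sum at most $\eta$. In particular $u_i\ge\ell-\eta$, so $-\psi'(u_i)\le E(u_i)\le E(\ell-\eta)$. Convexity of $\psi$ now gives

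$$\psi(u_i)\le\psi(t_i)-\psi'(u_i)(t_i-u_i)\le\psi(t_i)+E(\ell-\eta)(t_i-u_i).$$

Sum over $i$, and use $\sum_i\psi(t_i)\le\Psi(m)$ from Lemma 2.1. □

## 4 The interior-point algorithm

This section recalls the method of [6].

### 4.1 The central path

The central path consists of the strictly feasible pairs with $x\circ s=\mu e$ for some $\mu>0$. Given a strictly feasible pair and $\mu>0$, set

$$v:=\frac{\nu(x,s)}{\sqrt\mu}=\nu\Big(\frac x{\sqrt\mu},\frac s{\sqrt\mu}\Big),\qquad\Psi(x,s;\mu):=\Psi(v).$$

The algorithm uses $\Psi(v)$ to measure proximity to the path. No property of the path itself is needed below.

### 4.2 The search directions

Let $w$ be the NT scaling point of $(x,s)$. A displacement $(\Delta x,\Delta s)$ is scaled by

$$d_x:=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s:=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu},$$

and the search direction is defined by

$$\Delta s=\mathcal A(\Delta x),\qquad d_x+d_s=-\psi'(v). \tag{7}$$

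Property (2) is used only in the following standard computation (*cf.* [1] and [6, Lemma 5.3]).

**Lemma 4.1** *System (7) has a unique solution, and $\|d_x-d_s\|^2\le4(1+4\kappa)\delta(v)^2$.*

*Proof* Suppose only that $\Delta s=\mathcal A(\Delta x)$. By (F2), the numbers $\pi_j:=\langle d_x^{(j)},d_s^{(j)}\rangle$ equal $\langle\Delta x^{(j)},\Delta s^{(j)}\rangle/\mu$, so they satisfy (2). Since $4\pi_j\le\|d_x^{(j)}+d_s^{(j)}\|^2$, we get $\langle d_x,d_s\rangle\ge-\kappa\|d_x+d_s\|^2$. Hence

$$\|d_x-d_s\|^2=\|d_x+d_s\|^2-4\langle d_x,d_s\rangle\le(1+4\kappa)\|d_x+d_s\|^2.$$

Thus the homogeneous version of the square system (7) has only the zero solution, and both claims follow. □

A step of size $\alpha$ leads to

$$
\begin{aligned}
x_+&=x+\alpha\Delta x=\sqrt\mu\,P(w)^{1/2}(v+\alpha d_x),\\
s_+&=s+\alpha\Delta s=\sqrt\mu\,P(w)^{-1/2}(v+\alpha d_s).
\end{aligned}
$$

If $v+\alpha d_x\succ0$ and $v+\alpha d_s\succ0$, this pair is strictly feasible, and Lemma 2.2 gives

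$$\Psi(x_+,s_+;\mu)=\Psi\big(\nu(v+\alpha d_x,v+\alpha d_s)\big). \tag{8}$$

### 4.3 The generic algorithm

**Input:** a threshold $\tau\ge1$, an accuracy $\varepsilon>0$, an update parameter $\theta\in(0,1)$, and a strictly feasible pair $(x^0,s^0)$ with $\Psi(x^0,s^0;\mu^0)\le\tau$, where $\mu^0=\langle x^0,s^0\rangle/r$.

Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $r\mu\ge\varepsilon$, perform the following *outer iteration*.

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(x,s;\mu)>\tau$, perform an *inner iteration*: solve (7) and replace $(x,s)$ by $(x_+,s_+)$.

The parameter $\sigma$ and the step size $\alpha$ are specified in Section 5.2.

## 5 Analysis of the algorithm

We bound the barrier after an update of $\mu$, fix the parameters, and then estimate the effect of one step.

### 5.1 Growth of the barrier function in an outer iteration

An update of $\mu$ multiplies $v$ by $\beta:=(1-\theta)^{-1/2}$. Define $L:=\min\{L_1,L_2\}$, where

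$$L_1:=\frac{\tau+(\frac12+\frac1\sigma)r}{1-\theta},\qquad L_2:=\frac{\big(\sqrt\tau+\theta\sqrt{(1+\sigma)r/2}\big)^2}{1-\theta}. \tag{9}$$

**Lemma 5.1** *If $v\succ0$ and $\Psi(v)\le\tau$, then $\Psi(\beta v)\le L$.*

*Proof* Since $E$ is positive and decreasing, (4) gives $\psi(\beta t)\le\beta^2(\psi(t)+\frac12+\frac1\sigma)$ for $t>0$. Summation yields $\Psi(\beta v)\le L_1$.

By Taylor's formula, $\sqrt{\psi(t)}=|t-1|\phi(t)$, where

$$\phi(t):=\Big(\int_0^1(1-\xi)\,\psi''(1+\xi(t-1))\,d\xi\Big)^{1/2}.$$

The function $\phi$ is decreasing because $\psi''$ is, and $\phi(1)^2=(1+\sigma)/2$. For all $t>0$,

$$\sqrt{\psi(\beta t)}\le\beta\sqrt{\psi(t)}+(\beta-1)\phi(1).$$

Indeed, if $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$. Otherwise $0<\beta t-1\le\beta|t-1|+(\beta-1)$ and $\phi(\beta t)\le\min\{\phi(t),\phi(1)\}$. Since $\beta-1\le\beta\theta$, the triangle inequality in $\mathbf R^r$ gives $\Psi(\beta v)\le L_2$. □

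### 5.2 The kernel parameter and the default step size

We require

$$\sigma\ge\max\{3,\ 1+2\log(1+L)\}, \tag{10}$$

and we use the step size

$$\alpha=\frac1{16\,\omega\,\delta(v)}\qquad\text{with a fixed }\omega\ge\sigma+5\kappa. \tag{11}$$

Explicit solutions of (10) are given in Section 6.

These conditions include the choices made in [6]. There $\sigma\ge1+2\log(1+L')$, where $L'\ge8$ majorizes the growth estimate of [6, Section 6.1] or of [6, Section 6.2]. The first of these estimates equals $L_1$ and the second is at least $L_2$, so (10) holds. The default step of [6, (65)] is (11) with $\omega=\sigma(1+2\kappa)$, which is allowed because $\sigma\ge3$.

### 5.3 Decrease of the barrier function in an inner iteration

**Theorem 5.2** *Assume (10) and (11). Let $(x,s)$ be strictly feasible with $1\le\Psi(v)\le L$. Then $(x_+,s_+)$ is strictly feasible and*

$$\Psi(x_+,s_+;\mu)\le\Psi(v)-\frac{\delta(v)}{16\omega}.$$

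*Proof* Write

$$\delta:=\delta(v),\qquad a:=\alpha\delta=\frac1{16\omega},\qquad\lambda:=\min\{1,\lambda_{\min}(v)\},\qquad\ell:=\lambda-a.$$

By Lemma 3.1, $\delta\ge1/\sqrt2$ and $\lambda>\frac14$. As $a\le\frac1{48}$, we have $\ell>\frac15$. The number $\lambda$ is either $1$ or an eigenvalue of $v$, so $E(\lambda)=\lambda-\psi'(\lambda)\le1+2\delta$. Since $2a\sigma\le\frac18$,

$$E(\ell-a)=\exp(2a\sigma)E(\lambda)\le\exp(1/8)(2+\sqrt2)\,\delta<4\delta. \tag{12}$$

Now put

$$m:=v-\frac\alpha2\psi'(v),\qquad h:=\frac\alpha2(d_x-d_s),$$

so that $v+\alpha d_x=m+h$ and $v+\alpha d_s=m-h$ by (7).

The elements $m$ and $v$ have a common frame, and $\|m-v\|=a$. Hence the eigenvalues of both lie in $[\ell,\infty)$, where $\psi''\le1+4\sigma\delta\le(2+4\sigma)\delta$ by (12). Taylor's formula, applied to each eigenvalue, gives

$$\Psi(m)\le\Psi(v)-2a\delta+(1+2\sigma)a^2\delta. \tag{13}$$

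By Lemma 4.1 and $1+4\kappa\le\omega$,

$$\eta:=\frac{\|h\|^2}\ell\le5(1+4\kappa)a^2\le a<\ell.$$

In particular $\|h\|<\ell$, so Theorem 3.2 applies and the new pair is strictly feasible. Combining that theorem with (8), (12) and (13), we obtain

$$\Psi(x_+,s_+;\mu)\le\Psi(m)+4\delta\eta\le\Psi(v)-2a\delta+(21+2\sigma+80\kappa)a^2\delta.$$

Finally $21+2\sigma+80\kappa\le16(\sigma+5\kappa)\le1/a$, so the right-hand side is at most $\Psi(v)-a\delta$. □

## 6 Complexity of the algorithm

One explicit estimate covers both types of update.

**Theorem 6.1** *Apply the algorithm of Section 4.3 to a Cartesian $P_*(\kappa)$-SCLCP, with (10), (11) and $\varepsilon<r\mu^0$. It stops after at most*

$$46\,\omega\sqrt L\,\Big\lceil\frac1\theta\log\frac{r\mu^0}\varepsilon\Big\rceil$$

*inner iterations. The output is an $\varepsilon$-approximate solution in the sense of [6], that is, a strictly feasible pair with $\Psi(x,s;\mu)\le\tau$ and $r\mu<\varepsilon$. Moreover, $\langle x,s\rangle<2(1+\tau/r)\varepsilon$.*

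*Proof* Suppose that an outer iteration starts from a strictly feasible pair with $\Psi\le\tau$, as the first one does. After the update of $\mu$ we have $\Psi\le L$ by Lemma 5.1. As long as $\Psi>\tau\ge1$, Theorem 5.2 shows that a step preserves both strict feasibility and the bound $\Psi\le L$. By that theorem and Lemma 3.1(a), consecutive values $\Psi$ and $\Psi_+$ satisfy

$$\sqrt\Psi-\sqrt{\Psi_+}\ge\frac{\Psi-\Psi_+}{2\sqrt\Psi}\ge\frac{\delta(v)}{32\omega\sqrt\Psi}\ge\frac1{32\sqrt2\,\omega}>\frac1{46\omega}.$$

Thus $\Psi\le\tau$ is restored within $46\omega\sqrt L$ steps.

Since $1-\theta<\exp(-\theta)$, there are at most $\lceil\theta^{-1}\log(r\mu^0/\varepsilon)\rceil$ outer iterations. Finally, (4) implies $t^2\le2\psi(t)+2$, so at termination $\langle x,s\rangle=\mu\|v\|^2\le2\mu(\tau+r)<2(1+\tau/r)\varepsilon$. □

In the asymptotic statements below, $r\ge2$, $\varepsilon\le r\mu^0/2$, and $\theta$ is bounded away from $1$. The implied constants do not depend on $r$, $\kappa$, $\varepsilon$ or the problem data. We display the dependence on $\mu^0$, which is suppressed in [6]; taking $\mu^0=1$ gives the expressions stated there.

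### 6.1 The large-update bound

By (9), $L\le L_1\le(\tau+r)/(1-\theta)$. Hence (10) is satisfied by

$$\sigma=1+2\log\Big(1+\frac{\tau+r}{1-\theta}\Big), \tag{14}$$

which is greater than $3$.

**Theorem 6.2** *Let $\theta=\Theta(1)$ and $\tau=O(r)$. Let $\sigma=O(\log r)$ satisfy (10), as (14) does. With the default step of [6], namely $\omega=\sigma(1+2\kappa)$, the algorithm finds an $\varepsilon$-approximate solution in*

$$O\Big((1+2\kappa)\sqrt r\log r\log\frac{r\mu^0}\varepsilon\Big)$$

*iterations. With $\omega=\sigma+5\kappa$, it does so in*

$$O\Big((\kappa+\log r)\sqrt r\log\frac{r\mu^0}\varepsilon\Big)$$

*iterations.*

*Proof* Insert $L\le L_1=O(r)$ and $1/\theta=O(1)$ into Theorem 6.1. □

### 6.2 The small-update bound

Put $C:=(\sqrt\tau+\theta\sqrt r)^2/(1-\theta)$. Then $L\le L_2\le\sigma C$, and (10) is satisfied by

$$\sigma=4+4\log(1+C). \tag{15}$$

Indeed, the elementary inequality $2\log\sigma\le\frac\sigma2+1$ gives

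$$1+2\log(1+L)\le1+2\log\sigma+2\log(1+C)\le1+\Big(\frac\sigma2+1\Big)+\Big(\frac\sigma2-2\Big)=\sigma.$$

**Theorem 6.3** *Let $\theta=\Theta(1/\sqrt r)$ and $\tau=O(1)$. Let $\sigma=O(1)$ satisfy (10), as (15) does. With either step of Theorem 6.2, the algorithm finds an $\varepsilon$-approximate solution in*

$$O\Big((1+2\kappa)\sqrt r\log\frac{r\mu^0}\varepsilon\Big)$$

*iterations.*

*Proof* Here $C=O(1)$, so $L=O(1)$. Also $\omega=O(1+2\kappa)$ and $1/\theta=O(\sqrt r)$. Apply Theorem 6.1. □

## 7 Conclusions and remarks

Theorems 6.2 and 6.3 recover the two main theorems of [6] for the same algorithm and step size, over every symmetric cone and for every $\kappa\ge0$. Beyond the standard Lemmas 2.1 and 2.2, the lack of a common Jordan frame is handled entirely by inequalities (5) and (6). The curvature of the kernel contributes the term in $\sigma$ through (13), while the difference of the two directions contributes the term in $\kappa$ through $\eta$. Keeping these contributions apart is what permits the longer step.

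Inequalities (5) and (6) do not involve the kernel. It would be natural to use them for other convex kernel functions, including ones that are not exponentially convex. We have not worked out the corresponding iteration bounds.
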